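\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Stretched random walks: a short proof of the localization of their summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns a random walk whose $n$ steps have density $c\exp(-g-q)$ on
the half-line, where $g$ is positive, convex and tends to infinity, and $|q|$
is at most a multiple of $\log(2+g)$. The mean step is conditioned to exceed a
level $a_n\to\infty$. It is shown that all the steps then lie within
$\epsilon_n$ of $a_n$ with probability tending to $1$, provided that the cost,
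measured by $g$, of displacing one step by $\epsilon_n$ dominates
$n\log g(a_n)$. This contains the localization theorem of Broniatowski and Cao
and dispenses with several of its hypotheses. The proof uses only convexity and
one change of variables, which moves every step halfway towards $a_n$.
\end{abstract}

\section{Introduction}

\subsection{Context and scope}

Take independent copies $X_1,\dots,X_n$ of a random variable $X$ with a light
but unbounded upper tail, and write $S_1^n:=X_1+\dots+X_n$. For a level $a_n$
and a width $\epsilon_n>0$ consider the events
\[
C:=\left(S_1^n/n>a_n\right),\qquad
I:=\bigcap_{i=1}^n\left(|X_i-a_n|<\epsilon_n\right).
\]
When $a_n\to\infty$, does the constraint $C$ on the sum fix the location of
every summand? In other words, when is it true that
\begin{equation}
\lim_{n\to\infty}P(I\,|\,C)=1\,?\label{DLP}
\end{equation}

If the level stays constant, a given summand remains random in the limit and
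follows a tilted law; see \cite{CS,DF}. If instead $n$ stays constant while the
level grows, sufficiently light tails force all the summands to be large; see
\cite{BF}, and \cite{FS}, where the term \textit{democratic localization}
originates.

Broniatowski and Cao \cite{BC} let both parameters grow. Under conditions
linking $a_n$ and $\epsilon_n$ they proved (\ref{DLP}) for log-concave densities
(their Theorem 2) and for logarithmic perturbations of such densities (their
Theorem 6, the main result). The subject is also treated in their journal
article \cite{BC14}. That text was not available to us, so all numbering and
comparisons here refer to \cite{BC}. The later papers \cite{BC13,BBC} study the
Gibbs conditional principle at growing levels.

The proof in \cite{BC} estimates $P(C)$ and $P(I^c\cap C)$ separately. It solves
a constrained minimization problem, writes both probabilities as integrals of
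volumes of sublevel sets, and bounds these volumes. The perturbed case requires
a second pass through these estimates, together with the construction of a
convex minorant of the exponent.

The proof given here compares the two probabilities without estimating either.
The map
\[
(x_1,\dots,x_n)\longmapsto\left(\frac{x_1+a_n}{2},\dots,\frac{x_n+a_n}{2}\right)
\]
sends $C$ into itself and divides volumes by $2^n$. Under the hypotheses of the
theorem, it multiplies the joint density at every point of $I^c\cap C$ by a much
larger factor. Hence $I^c\cap C$ carries a negligible part of the mass of $C$.
The perturbation is absorbed by a tangent line of the logarithm, so that one
computation covers both cases.

Two ingredients are borrowed. Contraction towards the mode is a standard device
in convex geometry for showing that a log-concave measure lives where its
density is not too small. For results of this type see \cite[Corollary
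2.4]{KM}, \cite{LV}, and the sharp form in \cite[Corollary 4.7]{FMW}. They apply
to the conditional law given $C$ when $X$ has a log-concave density, but not
directly in the perturbed case. Secondly, Lemma \ref{lem} below is one half of
Lemma 1 in \cite{BC}, and its use of Jensen's inequality comes from there; a
contraction replaces the rest of that proof. No result from the literature is
invoked in our arguments.

Section 2 fixes the setting. Sections 3 and 4 give the statements for convex and
for non-convex exponents, with examples; the theorems of \cite{BC} are recovered
in Corollary \ref{corBC}. The Appendix contains the two proofs on which
everything rests.

\section{Notation and hypotheses}

The half-line $\mathbb{R}^+$ may be taken with or without the origin. The
variable $X$ takes its values in $\mathbb{R}^+$ and has density
\[
f(x)=c\exp\left(-g(x)-q(x)\right).
\]
Throughout, $g$ is positive and convex on $\mathbb{R}^+$, is nondecreasing on
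$[x_0,\infty)$ for some $x_0>0$, and tends to infinity at infinity. The function
$q$ is measurable and, for some constant $N\geq0$,
\begin{equation}
|q(x)|\leq N\log\left(2+g(x)\right)\qquad\text{for all }x\in\mathbb{R}^+.
\label{hypq}
\end{equation}

When $n$ is fixed we write $a$ and $\epsilon$ for $a_n$ and $\epsilon_n$. As in
\cite{BC}, the cost of displacing one summand by $\epsilon$ while keeping the
sum unchanged is
\[
H(a,\epsilon):=\min_{\sigma=\pm1}\left\{g(a+\sigma\epsilon)
+(n-1)\,g\left(a-\frac{\sigma\epsilon}{n-1}\right)\right\}-ng(a).
\]
This definition requires $a-\epsilon\in\mathbb{R}^+$, which is always assumed.
Jensen's inequality gives $H(a,\epsilon)\geq0$.

We identify $C$ and $I$ with subsets of $(\mathbb{R}^+)^n$, and for
$\mathbf{x}=(x_1,\dots,x_n)$ we set
\[
T(\mathbf{x}):=\sum_{i=1}^n\left(g(x_i)-g(a)\right).
\]
The function $T$ is convex and vanishes at $\mathbf{a}:=(a,\dots,a)$.

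\section{Very Large Deviation for Densities with a Convex Exponent}

We begin with a deterministic fact, which involves $g$ only.

\begin{lemma}
\label{lem}Let $n\geq3$ and $a\geq2x_0$. Then $T(\mathbf{x})\geq H(a,\epsilon)$
for every $\mathbf{x}\in I^c\cap C$.
\end{lemma}

\begin{theorem}
\label{thmconvex}Let $X$ have density $c\exp(-g)$, with $g$ as in Section 2.
For $n\geq3$ and $a\geq2x_0$,
\[
P(I^c\,|\,C)\leq2^n\exp\left(-H(a,\epsilon)/2\right).
\]
In particular (\ref{DLP}) holds if $a_n\to\infty$ and
$H(a_n,\epsilon_n)/n\to\infty$.
\end{theorem}

In examples a lower bound for $H$ is all that is needed. If $g$ is twice
continuously differentiable on $[a-\epsilon,a+\epsilon]$, expand both terms of
$H$ at $a$ by Taylor's formula. The linear parts cancel and the remainders are
nonnegative, so that
\begin{equation}
H(a,\epsilon)\geq\frac{\epsilon^2}{2}\min_{|x-a|\leq\epsilon}g''(x).
\label{taylor}
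\end{equation}

\begin{example}
\textbf{Weibull densities.} For shape parameter $k>1$ take
$g(x)=x^k-(k-1)\log x$, which is positive and satisfies
$g''(x)\geq k(k-1)x^{k-2}$. Let $a_n\to\infty$ and $\epsilon_n\leq a_n/2$. By
(\ref{taylor}), property (\ref{DLP}) holds as soon as
\[
\lim_{n\to\infty}\frac{n}{a_n^{k-2}\epsilon_n^2}=0.
\]
The corresponding condition in \cite[Corollary 5]{BC} has $n\log a_n$ in the
numerator.
\end{example}

\section{Very Large Deviation for Densities with a non-convex Exponent}

We now allow any $q$ satisfying (\ref{hypq}). Theorem \ref{thmconvex} is the
case $N=0$ of inequality (\ref{main}) below.

\begin{theorem}
\label{thmmain}Let $X$ have density $c\exp(-g-q)$, with $g$ and $q$ as in
Section 2. Set
\[
b:=2+g(a),\qquad\kappa:=\frac12-\frac{3N}{2b}.
\]
If $n\geq3$, $a\geq2x_0$ and $\kappa\geq0$, then
\begin{equation}
P(I^c\,|\,C)\leq\left(2b^{2N}\right)^n\exp\left(-\kappa H(a,\epsilon)\right).
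\label{main}
\end{equation}
In particular (\ref{DLP}) holds if $a_n\to\infty$ and
\begin{equation}
\lim_{n\to\infty}\frac{H(a_n,\epsilon_n)}{n\log g(a_n)}=\infty.\label{cond}
\end{equation}
\end{theorem}

\begin{corollary}
\label{corBC}Let $X$ have density $c\exp(-g-q)$ on $\mathbb{R}^+$, where $g$ is
positive, convex, increasing on some half-line, and $g(x)/x\to\infty$. Suppose
that $|q|\leq M$ for a function $M$ which is continuous on $[0,\infty)$ and is
$O(\log g)$ at infinity. If $a_n\to\infty$ and
\begin{equation}
\lim_{n\to\infty}\frac{n\log g(a_n+\epsilon_n)}{H(a_n,\epsilon_n)}=0,
\label{condBC}
\end{equation}
then $P(I\,|\,C)\to1$.
\end{corollary}

\begin{proof}
The ratio $M/\log(2+g)$ is bounded near infinity by assumption, and on bounded
sets because it is at most $M/\log2$. This gives (\ref{hypq}). For large $n$ we
have $1<g(a_n)\leq g(a_n+\epsilon_n)$, so (\ref{condBC}) implies (\ref{cond}).
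\end{proof}

\medskip

Corollary \ref{corBC} contains Theorem 6 of \cite{BC} and, for $M=0$, Theorem 2
of \cite{BC}. The former assumes in addition that $g$ is twice differentiable,
that $\epsilon_n=o(a_n)$, and that
\[
\liminf_{n\to\infty}\frac{\log g(a_n)}{\log n}>0,\qquad
\lim_{n\to\infty}
\frac{n\left(g\left(a_n+1/g(a_n)\right)-g(a_n)\right)}{H(a_n,\epsilon_n)}=0.
\]
The corollary uses none of these four hypotheses.

\begin{example}
\textbf{A rapidly varying exponent.} Let $g(x)=e^x$ and let $q$ be any
measurable function with $q(x)/(1+x)$ bounded. Let $a_n\to\infty$ and
$\epsilon_n\leq1$. By (\ref{taylor}),
$H(a_n,\epsilon_n)\geq e^{a_n-1}\epsilon_n^2/2$. Hence (\ref{DLP}) holds
whenever $na_ne^{-a_n}=o(\epsilon_n^2)$.
\end{example}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}

Let $\mathbf{x}\in I^c\cap C$. By symmetry we may suppose that
$|x_1-a|\geq\epsilon$. Put
\[
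\theta:=\frac{\epsilon}{|x_1-a|}\in(0,1],\qquad
\mathbf{z}:=\mathbf{a}+\theta(\mathbf{x}-\mathbf{a}).
\]
Then $\mathbf{z}\in C$ and $z_1=a+\sigma\epsilon$ for some sign $\sigma$. Since
$\epsilon\leq a$ and $n\geq3$, the mean $m$ of $z_2,\dots,z_n$ satisfies
\[
m>a-\frac{\sigma\epsilon}{n-1}\geq\frac a2\geq x_0.
\]
Use in turn the convexity of $T$, Jensen's inequality, and the monotonicity of
$g$ on $[x_0,\infty)$:
\[
\theta\,T(\mathbf{x})\geq T(\mathbf{z})
\geq g(a+\sigma\epsilon)+(n-1)g(m)-ng(a)\geq H(a,\epsilon).
\]
As $H(a,\epsilon)\geq0$ and $0<\theta\leq1$, the lemma follows.
\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorems \ref{thmconvex} and \ref{thmmain}}

\textbf{Step 1:} We move one summand halfway to $a$. For $x\in\mathbb{R}^+$ put
$y:=(x+a)/2$ and $u:=g(x)-g(a)$; note that $u>-b$. By convexity,
\[
g(y)\leq g(a)+\frac u2=g(x)-\frac u2.
\]
Hypothesis (\ref{hypq}) and the inequality $\log(b+t)\leq\log b+t/b$, valid for
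all $t>-b$, give
\[
|q(x)|+|q(y)|\leq N\log(b+u)+N\log\left(b+\frac u2\right)
\leq2N\log b+\frac{3Nu}{2b}.
\]
Therefore
\begin{equation}
\frac{f(x)}{f(y)}=e^{g(y)-g(x)+q(y)-q(x)}\leq b^{2N}e^{-\kappa(g(x)-g(a))}.
\label{one}
\end{equation}

\noindent\textbf{Step 2:} We move all the summands. Let
$\mathbf{x}\in I^c\cap C$ and multiply the inequalities (\ref{one}) for
$x_1,\dots,x_n$. The exponents add up to $-\kappa T(\mathbf{x})$, so Lemma
\ref{lem} and $\kappa\geq0$ yield
\[
\prod_{i=1}^nf(x_i)\leq b^{2Nn}e^{-\kappa H(a,\epsilon)}
\prod_{i=1}^nf\left(\frac{x_i+a}{2}\right).
\]
Integrate over $I^c\cap C$ and substitute
$\mathbf{y}=(\mathbf{x}+\mathbf{a})/2$. Since $\mathbf{y}\in C$ and
$d\mathbf{x}=2^nd\mathbf{y}$,
\[
P(I^c\cap C)\leq2^nb^{2Nn}e^{-\kappa H(a,\epsilon)}P(C).
\]
Dividing by $P(C)>0$ proves (\ref{main}), and Theorem \ref{thmconvex} follows on
taking $N=0$. Finally, if $a=a_n\to\infty$ then $\kappa\to1/2$ and
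$\log(2b^{2N})=O(\log g(a_n))$. Under (\ref{cond}) the right side of
(\ref{main}) thus tends to $0$. \ \rule{0.5em}{0.5em}

\begin{remark}
\upshape In Corollary \ref{corBC}, as in the proof in \cite{BC}, the function
$M$ is bounded near the origin. When $\epsilon_n=o(a_n)$ this can be dropped, so
that continuity of $M$ on $(0,\infty)$ is enough.

Indeed, suppose that (\ref{hypq}) holds only for $x>x_0$, and let $n$ be so
large that $a-\epsilon\geq x_0+1$. Replace each $X_i\leq x_0$ by an independent
uniform variable on $(x_0,x_0+1)$. A sample in $I^c\cap C$ remains in
$I^c\cap C$. The new variables live on $(x_0,\infty)$, and their density is at
most $Kf$ for some constant $K$, because $f$ is bounded away from $0$ on
$(x_0,x_0+1)$. Hence
\[
P(I^c\cap C)\leq K^nP\left(I^c\cap C\cap(x_0,\infty)^n\right).
\]
Steps 1 and 2 apply unchanged to the last event, since $x>x_0$ implies
$(x+a)/2>x_0$. Thus (\ref{main}) holds with an extra factor $K^n$, and its right
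side still tends to $0$ under (\ref{cond}).
\end{remark}

\end{document}
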